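\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{center}
{\Large When is the Maximizer of a Gaussian Process on Distributions a Point Cloud?}
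\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the distribution at which a Gaussian process indexed by probability measures attains its maximum. The covariance is the Sinkhorn potential kernel of Bachoc, B\'ethune, Gonz\'alez-Sanz and Loubes, and the inputs range over all probability measures on a polytope of $\R^d$. We find a phase transition. For the square exponential kernel, and for Mat\'ern kernels of smoothness larger than one, the maximizer is almost surely finitely supported, and it has $(\log(1/l))^{d+o(1)}$ atoms as the length scale $l$ tends to zero. For Mat\'ern kernels of smoothness at most one, its support is almost surely infinite. Below one, the support is not contained in any algebraic hypersurface. The threshold is the same in every dimension and for every level of entropic regularization.
\end{abstract}

\section{Introduction}

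\textbf{Context: Gaussian processes built on Sinkhorn potentials.}
Bachoc, B\'ethune, Gonz\'alez-Sanz and Loubes \cite{BBGL} represent a distribution $P$ by its entropic transport potential $g^P$ towards a reference measure $\cU$. A radial function of $\|g^P-g^Q\|_{L^2(\cU)}$ then serves as the covariance of a Gaussian process (GP) $Z$. This construction is a regularized counterpart of \cite{BSGLS}, and its behaviour when the inputs are sampled is analysed in \cite{GH,BBGL2}. In \cite[Proposition 4.1]{BBGL}, the process is shown to be continuous on a class of measures with densities.

The process is in fact continuous on the whole compact space of probability measures, so it has a maximizer $P^*$. We ask what kind of measure $P^*$ is. The law of $P^*$ expresses what the prior assumes about the solution of an optimization problem over distributions, and its posterior version is the input that Thompson sampling would query. Implementations store distributions as weighted point clouds. It is therefore useful to know whether $P^*$ is a point cloud, and of what size. To our knowledge, this has not been studied for any kernel on distributions.
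\vskip .1in
\noindent\textbf{Context: sparse optimal measures and Gaussian maxima.}
The closest results concern the nonparametric maximum likelihood estimator of a mixing distribution. From $n$ observations it can be chosen with at most $n$ atoms \cite{Lindsay}. For univariate Gaussian mixtures, Polyanskiy and Wu \cite{PW} lowered this to $O(\log n)$ by counting complex zeros. Han, Shen and Wu \cite{HSW} reached all dimensions, counting critical points by means of a lower bound for a gradient on a complex sphere. Jiang \cite{Jiang} treated a randomly reweighted likelihood. In these problems the objective is concave and depends on finitely many integrals of the measure, so Carath\'eodory's theorem already provides a finitely supported optimizer. A path of $Z$ has neither property, and we shall see that its maximizer can fail to be finitely supported.

For the location of the maximum of a GP, uniqueness is classical \cite{KP}, sharp bounds on near-maximizers are given in \cite{Ota}, and stationary processes on an interval are studied in \cite{SS}. A contrast between finite and large supports, according to the smoothness of a covariance, also appears in the deterministic energy problem that governs high Gaussian minima \cite{CS,WCS}.
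\vskip .1in
\noindent\textbf{Contributions.}
{\bf 1)} If the kernel gives the process a H\"older continuous mean square derivative, we prove that all local maximizers are finitely supported.
{\bf 2)} In that case we bound the tail of the number of atoms of $P^*$, and we determine its growth with the inverse length scale up to an iterated logarithm.
{\bf 3)} If the process is not mean square differentiable, we prove that no local maximizer is finitely supported. Together with 1), this classifies the Mat\'ern and power exponential families completely, including the critical Mat\'ern kernel.
{\bf 4)} For smoothness below one, we prove that no nonzero polynomial vanishes on the support of $P^*$.
\vskip .1in
\noindent\textbf{Outline.}
Section~\ref{s:def} sets up the process. Sections~\ref{s:smooth} and~\ref{s:rough} treat differentiable and non-differentiable processes respectively. All proofs are in the Appendix.

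\section{Definitions and basic properties of the process}\label{s:def}

\subsection{General definitions and notations}

Let $\Omega\subset\R^d$ be a compact convex polytope with non-empty interior, for instance $[0,1]^d$. The set $\cP(\Omega)$ of probability measures on $\Omega$ carries the weak topology. We assume that the support $D$ of the reference probability $\cU$ is compact and convex with non-empty interior, and that $\cU$ dominates a positive multiple of Lebesgue measure on $D$. The uniform measures on a cube or a ball, which are suggested in \cite{BBGL}, are examples.

We write $H=L^2(\cU)$, with norm $\|\cdot\|$, and $[v]=v-\int v\,d\cU$. The space of real polynomials of degree at most $m$ is $\cR_m\subset H$, and $\Pi_m$ is the orthogonal projection onto it. On $\CC^d$, $|\cdot|$ is the Euclidean norm and $\ip{\cdot}{\cdot}$ is the bilinear extension of the real scalar product. Covering numbers are denoted by $\cN(S,r)$. For random variables, $\|\cdot\|_2$ is the $L^2(\PP)$ norm, and for a process $X$ we put $d_X(s,s')=\|X(s)-X(s')\|_2$.

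Fix $\epsilon>0$. The Sinkhorn potentials $(f^P,g^P)$ of $P\in\cP(\Omega)$ are the continuous solutions of
\begin{equation}\label{eq:system}
\int e^{(f(x)+g(y)-|x-y|^2/2)/\epsilon}\,dP(x)=1,\qquad
\int e^{(f(x)+g(y)-|x-y|^2/2)/\epsilon}\,d\cU(y)=1,
\end{equation}
for all $y\in D$ and all $x\in\Omega$ respectively. They exist and are unique under the normalization $\int g^P\,d\cU=0$, see \cite{Nutz}. The kernel of \cite{BBGL}, with length scale $l>0$, is
\begin{equation}\label{eq:kernel}
K_l(P,Q)=F\big(\|g^P-g^Q\|/l\big),\qquad F(t)=\int_0^\infty e^{-ut^2}\,d\nu(u),
\end{equation}
where $\nu$ is a finite positive measure. We always assume that $F$ is not constant and that $F(0)-F(t)\le Ct^a$ for some $a\in(0,1]$. Constants $c,C\in(0,\infty)$ may change from line to line. They may depend on $\Omega,\cU,\epsilon,F$, but not on $l$.

In the unknowns $(|x|^2/2-f)/\epsilon$ and $(|y|^2/2-g)/\epsilon$, the system \eqref{eq:system} involves only $e^{\ip{x}{y/\epsilon}}$. Replacing $\cU$ by its image under $y\mapsto y/\epsilon$, and $F$ by $F(\epsilon\,\cdot)$, we therefore assume from now on that $\epsilon=1$.

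\subsection{Potentials as log-Laplace transforms}

For a nonzero finite positive measure $\mu$ on $\Omega$, set
\[
M_\mu(y)=\int e^{\ip xy}\,d\mu(x),\qquad \Phi(\mu)=[\log M_\mu]\in H,
\]
and let $T=\Phi(\cP(\Omega))$. Multiplying $\mu$ by a constant does not change $\Phi(\mu)$. The functions in $T$ are uniformly bounded on $D$.

\begin{proposition}\label{p:param}
\begin{enumerate}
\item[(i)] For $\psi\in T$ there is a unique positive measure $\mu_\psi$ on $\Omega$ with $M_{\mu_\psi}=e^\psi$ on $D$. It depends continuously on $\psi$, and $c\le\mu_\psi(\Omega)\le C$.
\item[(ii)] The map $P\mapsto\psi_P=[\,|\cdot|^2/2\,]-g^P$ is a homeomorphism from $\cP(\Omega)$ onto $T$, and $\supp P=\supp\mu_{\psi_P}$.
\item[(iii)] We have $\sup_{\psi\in T}\|\psi-\Pi_m\psi\|\le Ce^{-cm}$, and $\log\cN(T,r)\le C\log^{d+1}(e/r)$ for $0<r\le1$.
\end{enumerate}
\end{proposition}

Let $W$ be the centered GP on $H$ with covariance $F(\|\chi-\chi'\|/l)$. Then $Z(P)=W(\psi_P)$ has covariance \eqref{eq:kernel}.

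\begin{proposition}\label{p:exist}
The process $Z$ has a continuous version on $\cP(\Omega)$. Almost surely (a.s.), this version has a unique maximizer $P^*$.
\end{proposition}

We always use this version. We write $N_l\in\{1,2,\dots,\infty\}$ for the cardinality of $\supp P^*$.

\section{Maximizers of differentiable processes}\label{s:smooth}

In this section we assume that
\begin{equation}\label{eq:smooth}
\int u^{1+\alpha}\,d\nu(u)<\infty\quad\text{for some }\alpha\in(0,1].
\end{equation}

\subsection{The number of atoms}

\begin{theorem}\label{t:smooth}
Assume \eqref{eq:smooth}.
\begin{enumerate}
\item[(i)] For each $l>0$, a.s.\ every local maximizer of $Z$ has finite support.
\item[(ii)] For all $l\in(0,1]$ and all integers $m\ge C\log(e/l)$, we have $\PP(N_l>Cm^d)\le e^{-cm}$.
\item[(iii)] With probability tending to one as $l\to0$,
\[
c\left(\frac{\log(1/l)}{\log\log(1/l)}\right)^d\le N_l\le C\big(\log(1/l)\big)^d .
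\]
\end{enumerate}
\end{theorem}

Thus, with probability at least $1-\delta$, maximizing $Z$ over clouds of $C\log^d(e/(l\delta))$ weighted points gives the exact maximizer over all distributions.

\subsection{The first variation at the maximizer}

Under \eqref{eq:smooth}, $W$ has mean square derivatives $\partial_vW(\chi)$. They are linear in $v\in H$, and we extend them linearly to complex valued $v$. For $\chi\in H$, $\psi\in T$ and $z\in\CC^d$, define
\[
h(\chi,\psi,z)=\partial_{v_{\psi,z}}W(\chi),\qquad v_{\psi,z}=\big[e^{\ip z\cdot-\psi}\big].
\]
Let $T_m=T\cup\Pi_mT$.

\begin{lemma}\label{l:kkt}
For each $m$, the field $h$ has a version that is continuous on $T_m\times T\times\CC^d$ and entire in $z$. Almost surely, for every local maximizer $\psi$ of $W$ on $T$, all points of $\supp\mu_\psi$ maximize $h(\psi,\psi,\cdot)$ over $\Omega$.
\end{lemma}

This does not yet give a finite support, since for $d\ge2$ an analytic function can be maximal along a curve. Nor can we apply a genericity argument directly, because $h$ is evaluated at a point selected by the path itself.

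We get around this by locating the maximizer, up to an error $e^{-cm}$, from the restriction of $W$ to $\cR_m$. The derivatives of $W$ orthogonal to $\cR_m$ are independent of that restriction. The next lemma shows that, when $|z|$ is a large multiple of $m$, they contribute a noise much larger than $e^{-cm}$. Put
\[
\rho(z)=\exp\Big(-\max_{y\in D}\ip{\re z}{y}\Big).
\]

\begin{lemma}\label{l:dist}
For every $\theta>0$ there are $\Lambda\ge1$ and $m_0$ with the following property. Let $m\ge m_0$, $\psi\in T$ and $x_0\in\Omega$. Let $z,w\in\CC^d$ satisfy $|z|=\Lambda m$ and $|w|=1$, and set $\phi(y)=\rho(z)\re\big(\ip wy e^{\ip zy}\big)$. Then
\[
\dist_H\big(\phi\,e^{\ip{x_0}\cdot-\psi},\cR_m\big)\ge e^{-\theta m}\beta^{d+8}-e^{-m},
\]
where $\beta=1$ if $z$ and $w$ are real, and $\beta=\min(1,|\im z|)$ otherwise.
\end{lemma}

This noise keeps the gradient of $h$ away from zero on a complex sphere of radius $\Lambda m$. Deducing a bound on the number of critical points from such an estimate is the strategy of \cite{PW,HSW}. We carry out that last step with the theorems of Rouch\'e and B\'ezout.

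\begin{proposition}\label{p:count}
Let $S\subset T$ be a deterministic non-empty compact set, and let $\psi^*$ be the a.s.\ unique maximizer of $W$ on $S$. Fix a face of $\Omega$ of dimension $k\in\{1,\dots,d\}$. Let $l\le1$ and $m\ge C\log(e/l)$. With probability at least $1-e^{-cm}$, the restriction of $h(\psi^*,\psi^*,\cdot)$ to the relative interior of the face has at most $Cm^k$ critical points.
\end{proposition}

\section{Maximizers of non-differentiable processes}\label{s:rough}

\subsection{Infinite supports}

The process $W$ is mean square differentiable exactly when $\int u\,d\nu(u)<\infty$. When this fails, the conclusion of Theorem~\ref{t:smooth} is reversed.

\begin{theorem}\label{t:rough}
Let $l>0$.
\begin{enumerate}
\item[(i)] If $\int u\,d\nu(u)=\infty$, then a.s.\ no local maximizer of $Z$ has finite support.
\item[(ii)] If $ct^{2\gamma}\le F(0)-F(t)\le Ct^{2\gamma}$ on $[0,1]$ for some $\gamma\in(0,1)$, then a.s.\ no nonzero polynomial vanishes on $\supp P^*$.
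\end{enumerate}
\end{theorem}

The exceptional event in (ii) does not depend on the polynomial. For (i), we take a family of point clouds and add a light atom to each member. Even after the large scales of the process have been revealed, this raises the maximum over the family with asymptotic probability at least $1/2$. A zero--one law then concludes. For (ii), we show that forcing a diffuse component of mass $t$ into the input lowers the expected maximum by only $O(t)$. For a rough process, so small a loss is possible only within distance $o(t)$ of the maximizer.

\subsection{The usual covariance families}

The Mat\'ern function of smoothness $\gamma>0$ corresponds to $d\nu(u)\propto u^{-\gamma-1}e^{-1/(4u)}du$. Hence $\int u^p\,d\nu<\infty$ if and only if $p<\gamma$, and for $\gamma<1$ the difference $F(0)-F(t)$ is of order $t^{2\gamma}$. The two theorems now give the following classification.

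\begin{corollary}
Let $d\ge1$, $\epsilon>0$ and $l>0$ be arbitrary. For the Mat\'ern kernel of smoothness $\gamma$, the support of $P^*$ is a.s.\ finite if $\gamma>1$ and a.s.\ infinite if $\gamma\le1$. For $F(t)=\exp(-t^{2\gamma})$ with $0<\gamma\le1$, it is a.s.\ finite if $\gamma=1$ and a.s.\ infinite if $\gamma<1$. In both families, when $\gamma<1$, it a.s.\ lies in no algebraic hypersurface.
\end{corollary}

\begin{remark}
The almost sure statements remain true under any posterior that is absolutely continuous with respect to the prior. This covers finitely many observations in regression with Gaussian noise and in logistic classification.
\end{remark}

\section{Conclusion}

For a GP on distributions, the smoothness of the radial function decides what the optimal input looks like. Under the square exponential, Mat\'ern $3/2$ and Mat\'ern $5/2$ kernels it is a cloud of polylogarithmically many points. Under the exponential kernel no point cloud is even locally optimal. We have not treated the measures $\nu$ that have a finite first moment and no higher one. We also do not know whether the iterated logarithm in Theorem~\ref{t:smooth} is needed, or whether $P^*$ has full support in the setting of Theorem~\ref{t:rough}.

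\appendix

\section{Proofs and additional results for Section~\ref{s:def}}

\begin{proof}[Proof of Proposition~\ref{p:param}]
(i) A measure on $\Omega$ is determined by its Laplace transform on an open set. So the continuous map $\Phi$ is injective on the compact set $\cP(\Omega)$, and it is a homeomorphism onto $T$. For $\mu\in\cP(\Omega)$ and $\psi=\Phi(\mu)$, take $\mu_\psi=\exp(-\int\log M_\mu\,d\cU)\,\mu$.

(ii) For $\mu\in\cP(\Omega)$ let $r_\mu(x)=\int e^{\ip xy}M_\mu(y)^{-1}d\cU(y)>0$. Then $\Gamma(\mu)=r_\mu\mu$ is a probability with the same support as $\mu$, and $\Gamma$ is continuous. The functions $f=|x|^2/2-\log r_\mu$ and $g=|y|^2/2-\log M_\mu$ solve \eqref{eq:system} for $P=\Gamma(\mu)$. Hence $\psi_{\Gamma(\mu)}=\Phi(\mu)$, and $\Gamma$ is injective. It is onto, because \eqref{eq:system} gives $\Gamma(\mu)=P$ for $\mu\propto e^{f^P-|x|^2/2}P$. So $\Gamma$ is a homeomorphism and $\psi_P=\Phi(\Gamma^{-1}P)$.

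(iii) Let $\mu\in\cP(\Omega)$. If $y$ stays in a bounded set and $|y'|\max_\Omega|x|\le1$, then $\re M_\mu(y+iy')\ge c$ and $|M_\mu(y+iy')|\le C$. Thus the functions $\log M_\mu$ are holomorphic and uniformly bounded on a fixed complex neighborhood of a cube containing $D$. Their Chebyshev coefficients decay geometrically, uniformly in $\mu$, which gives the first bound. For the second, take $m$ of order $\log(e/r)$ and cover a bounded subset of $\cR_m$, a space of dimension at most $(m+1)^d$.
\end{proof}

We shall use two standard facts, see \cite{AT,LT}. The first follows from Dudley's entropy bound. Let $X$ be a centered GP on a compact metric space $S$ with $\log\cN(S,r)\le B^2\log^{d+1}(e/r)$ for $r\le1$, where $B\ge1$. Suppose that $\|X(s)\|_2\le A$ and $d_X(s,s')\le A\dist(s,s')^b$, with $b>0$. Then $X$ has a continuous version, and
\begin{equation}\label{eq:dudley}
\E\sup_S|X|\le C_{d,b}AB,\qquad
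\E\sup_{\dist(s,s')\le r}|X(s)-X(s')|\le C_{d,b}AB\,r^{b/2}.
\end{equation}

The second follows from the Sudakov--Fernique inequality for processes with equal means. Let $X,X'$ be continuous centered GPs on $S$ with $d_X\le(1+t)d_{X'}$, where $t\ge0$, and let $f$ be a continuous function. Then
\begin{equation}\label{eq:SF}
\E\max(f+X)\le\E\max(f+(1+t)X')\le\E\max(f+X')+t\,\E\max X'.
\end{equation}
For any $\nu$, the function $r\mapsto F(0)-F(\sqrt r)$ is concave, nondecreasing and zero at $0$. So multiplying a distance in $H$ by at most $1+t$ multiplies $d_W$ by at most $1+t$. This is how the hypothesis of \eqref{eq:SF} will be checked.

The next lemma quantifies the uniqueness theorem of \cite{KP}. Estimates of this kind are known, see \cite{Ota}, and we include a short proof of the form that we need.

\begin{lemma}\label{l:near}
Let $X$ be a continuous centered GP on a compact metric space, let $f$ be continuous, and put $M=\max(f+X)$. For $\eta,\delta>0$, the probability that $\{f+X\ge M-\eta\}$ contains two points with $d_X(s,s')\ge\delta$ is at most $4\pi\eta\delta^{-2}\,\E\max X$. In particular, the maximizer is a.s.\ unique if $d_X$ separates points.
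\end{lemma}

\begin{proof}
Let $X'$ be an independent copy of $X$, and $M_t=\max(f+X+tX')$. Since $X+tX'$ has the law of $\sqrt{1+t^2}X$, we have $\E(M_t-M)\le\frac{t^2}2\E\max X$. Evaluating at a maximizer of $f+X$ shows that $\E(M_t\mid X)\ge M$. On the event in the statement, evaluating at $s$ and $s'$ gives
\[
\E(M_t\mid X)\ge M-\eta+t\delta/\sqrt{2\pi}.
\]
For $t=2\sqrt{2\pi}\,\eta/\delta$ the right side is $M+\eta$, and the bound follows. Uniqueness follows by letting $\eta\to0$ and then $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:exist}]
We have $d_W(\psi,\psi')\le C(\|\psi-\psi'\|/l)^{a/2}$, and $d_W$ separates points because $F$ is strictly decreasing. Apply Proposition~\ref{p:param}, \eqref{eq:dudley} and Lemma~\ref{l:near}.
\end{proof}

\section{Proofs for Section~\ref{s:smooth}}

We may assume $l\le1$, since a larger length scale can be absorbed into $F$. Put $\sigma^2=2\int u\,d\nu(u)$. For $l=1$, differentiating the covariance gives
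\[
\E\,\partial_vW(\chi)\partial_vW(\chi')=\int\big(2u\|v\|^2-4u^2\ip{v}{\chi-\chi'}_H^2\big)e^{-u\|\chi-\chi'\|^2}d\nu(u).
\]
Since $\int u\min(1,ur^2)\,d\nu(u)\le Cr^{2\alpha}$, rescaling yields, for real $v$,
\begin{equation}\label{eq:deriv}
\|\partial_vW(\chi)\|_2=\sigma\|v\|/l,\qquad
\|\partial_vW(\chi)-\partial_vW(\chi')\|_2\le Cl^{-2}\|v\|\,\|\chi-\chi'\|^\alpha.
\end{equation}
Also $\E\,\partial_vW(\chi)W(\chi')$ is a multiple of $\ip{v}{\chi-\chi'}_H$. Hence, for any subspace $H'\subset H$,
\begin{equation}\label{eq:indep}
\{\partial_vW(\chi):\chi\in H',\ v\perp H'\}\quad\text{is independent of}\quad\{W(\chi):\chi\in H'\}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{l:kkt}]
The map $(\psi,z)\mapsto v_{\psi,z}$ is Lipschitz for bounded $z$. So \eqref{eq:deriv} and \eqref{eq:dudley} give a continuous version. Each identity below holds in $L^2(\PP)$ for fixed arguments and has continuous sides. It therefore holds a.s.\ for all arguments at once.

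First, Cauchy's formula for $z\mapsto v_{\psi,z}$ passes to $h$. Thus $h$ is entire in $z$, and its derivatives are obtained by differentiating $v_{\psi,z}$.

Next, for $\psi\in T$ and $x\in\Omega$, the curve $\psi_t=\Phi(\mu_\psi+t\delta_x)$, $t\ge0$, lies in $T$. Its derivative is $\kappa_tv_{\psi_t,x}$, where $\kappa_t=\exp(-\int\log(e^\psi+te^{\ip x\cdot})\,d\cU)>0$. Hence
\[
W(\psi_t)-W(\psi)=\int_0^t\kappa_s\,h(\psi_s,\psi_s,x)\,ds .
\]
At a local maximizer it follows that $h(\psi,\psi,\cdot)\le0$ on $\Omega$.

Finally, $\int v_{\psi,x}\,d\mu_\psi(x)=[1]=0$, so $\int h(\psi,\psi,x)\,d\mu_\psi(x)=0$. At a local maximizer, $h(\psi,\psi,\cdot)$ must therefore vanish on $\supp\mu_\psi$.
\end{proof}

\begin{lemma}\label{l:exp}
Let $n\ge1$ and $\lambda\in\CC$, with $\re\lambda\le0$ and $|\lambda|\ge10n$. Every complex polynomial $p$ of degree at most $n$ satisfies
\[
\max_{0\le t\le1}|e^{\lambda t}-p(t)|\ge\tfrac1{16}\exp(-200\,n^2/|\lambda|).
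\]
\end{lemma}

\begin{proof}
Call the left side $\eta$. We may assume $\eta\le1$, so that $|p|\le2$ on $[0,1]$. Let $j=\lceil32e\,n^2/|\lambda|\rceil$, which is at most $|\lambda|$. Consider the forward difference of order $j$ and step $1/|\lambda|$ at $t=0$. For $e^{\lambda t}$ its modulus is $|e^{\lambda/|\lambda|}-1|^j\ge4^{-j}$. V.~Markov's inequality \cite{BE} gives $|p^{(j)}|\le2(2n^2)^j/j!$ on $[0,1]$. So for $p$ the modulus is at most $2(2en^2/(j|\lambda|))^j\le2\cdot16^{-j}$. Therefore $4^{-j}\le2\cdot16^{-j}+2^j\eta$. This gives $\eta\ge8^{-j}/2$, and $32e\log8<200$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:dist}]
We may assume $\beta>0$ and $m\ge\Lambda$. The constants $c,C$ below do not depend on $\Lambda$.

\emph{Step 1: removing the weight.}
Let $\eta$ be the distance in the statement, attained at $p\in\cR_m$. Since $|\phi|\le C$, we have $\|p\|\le C$. Markov's inequality on a convex body \cite{Wil} reads $\sup_D|\nabla p|\le Cm^2\sup_D|p|$. It implies $\sup_D|p|\le Cm^d\|p\|$, and then $\|p\|_{C^4(D)}\le Cm^{d+8}$.

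Let $q$ be the Taylor polynomial of degree $m$ of $e^{\psi-\ip{x_0}\cdot}=\int e^{\ip{x-x_0}\cdot}d\mu_\psi(x)$. It is bounded by $C$ in $C^4(D)$, and its error on $D$ is at most $C^m/m!$. The function $\Delta=\phi-pq$ thus satisfies
\[
\|\Delta\|_{L^2(D)}\le C\eta+C^m/m!,\qquad \|\Delta\|_{C^4(D)}\le Cm^{d+8}.
\]
The Gagliardo--Nirenberg inequality on $D$ \cite{Nir} gives $\|\Delta\|_{C^3}^{4+d/2}\le C\|\Delta\|_{L^2}\|\Delta\|_{C^4}^{3+d/2}$. Hence
\begin{equation}\label{eq:GN}
\|\Delta\|_{C^3(D)}^{4+d/2}\le Cm^C\big(\eta+C^m/m!\big).
\end{equation}

\emph{Step 2: restricting to a segment.}
Let $y_0$ maximize $\ip{\re z}{\cdot}$ on $D$. Three sufficiently thin slabs cannot cover $D$. So there is $y_1\in D$ with
\[
|\ip{\zeta}{y_1-y_0}|\ge c|\zeta|\qquad\text{for }\zeta\in\{z,\im z,w\}.
\]
Along $y=y_0+t(y_1-y_0)$, $0\le t\le1$, we have $\phi=\re\big((b_0+b_1t)e^{\lambda t}\big)$ with $\lambda=\ip z{y_1-y_0}$ and
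\[
\re\lambda\le0,\qquad c\Lambda m\le|\lambda|\le Cm^2,\qquad |\im\lambda|\ge c|\im z|,\qquad |b_1|\ge c.
\]
If $z$ and $w$ are real, let $L=\partial_t-\lambda$, so that $L\phi=b_1e^{\lambda t}$. Otherwise let $L=(\partial_t-\lambda)(\partial_t-\bar\lambda)^2$, so that $L\phi=\frac12b_1(\lambda-\bar\lambda)^2e^{\lambda t}$. In both cases the coefficient of $e^{\lambda t}$ has modulus at least $c\beta^2$, and $L(pq)$ is a polynomial of degree at most $2m$. For large $\Lambda$, Lemma~\ref{l:exp} gives
\[
Cm^6\|\Delta\|_{C^3(D)}\ge\max_{[0,1]}|L\Delta|\ge c\beta^2e^{-Cm/\Lambda}.
\]
With \eqref{eq:GN}, this yields $\eta+C^m/m!\ge cm^{-C}\beta^{d+8}e^{-Cm/\Lambda}$. Choose $\Lambda$ with $C/\Lambda<\theta$, and then $m_0$ large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:count}]
Let $x_0+E$ be the affine hull of the face, with $x_0\in\Omega$, and let $E_\CC=E+iE\simeq\CC^k$. For $z\in E_\CC$, let $G(\chi,\psi,z)\in E_\CC$ be the holomorphic gradient of $z\mapsto h(\chi,\psi,x_0+z)$, and put $\bar G=\rho(z)G$.

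A number $\theta>0$ will be fixed in Step 3. Take $\Lambda$ from Lemma~\ref{l:dist}, and set
\[
R=\Lambda m,\qquad\Theta=e^{\theta m}.
\]
The constant in the condition $m\ge C\log(e/l)$ is chosen last. It makes $m$ large, and it makes any fixed power of $m/l$ smaller than $e^{\delta m}$, for any prescribed $\delta>0$. The exponential rates in Steps 1 and 2 denoted by $c$ and $c_1$ do not depend on $\theta$ or $\Lambda$.

\emph{Step 1: locating the maximizer.}
Let $\mathcal F_m=\sigma(W(\chi):\chi\in\cR_m)$. Fix a finite ordered $e^{-m}$-net of $S$, and let $\psi_m$ be the first maximizer of $W\circ\Pi_m$ on this net. It is $\mathcal F_m$-measurable.

Let $\omega$ be the modulus of continuity of $W$ on $T_m$ at distance $e^{-m}+\sup_T\|\psi-\Pi_m\psi\|$. Comparing with the net point closest to $\psi^*$ gives $W(\psi_m)\ge W(\psi^*)-2\omega$. By \eqref{eq:dudley} and Proposition~\ref{p:param}, $\E\omega\le Cl^{-1}e^{-cm}$ and $\E\max_SW\le C/l$. Moreover $d_W(\psi,\psi')\ge c\|\psi-\psi'\|$ on $T$, by concavity of $F(0)-F(\sqrt\cdot)$ and because $l\le1$. Markov's inequality for $\omega$ and Lemma~\ref{l:near} now give, for a smaller $c$,
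\begin{equation}\label{eq:loc}
\PP\big(\|\psi_m-\psi^*\|>e^{-cm}\big)\le e^{-cm}.
\end{equation}

\emph{Step 2: uniform estimates.}
For $|w|=1$, the function $\rho(z)\ip w\cdot e^{\ip{x_0+z}\cdot-\psi}$ has norm at most $C$ in $H$. It is $C$-Lipschitz in $(\psi,z)\in T\times E_\CC$, since $|\rho(z)e^{\ip zy}|\le1$ on $D$ and $\log\rho$ is Lipschitz. By \eqref{eq:deriv}, we may apply \eqref{eq:dudley} to the real coordinates of $\bar G$ on $T_m\times T\times\{|z|\le2R\}$, with $A=Cl^{-2}$, $B=Cm$ and $b=\alpha$.

Write $\bar G^*=\bar G(\psi^*,\psi^*,\cdot)$ and $\bar G_m=\bar G(\Pi_m\psi_m,\psi_m,\cdot)$. The second bound in \eqref{eq:dudley}, together with \eqref{eq:loc}, provides $c_1\in(0,1)$ such that
\begin{equation}\label{eq:close}
\PP\Big(\sup_{|z|\le R}|\bar G^*(z)-\bar G_m(z)|>e^{-c_1m}\Big)\le e^{-c_1m}.
\end{equation}
Let $\mathcal A$ be the event that all the maps $\bar G(\chi,\psi,\cdot)$ are bounded by $\Theta$ on $\{|z|\le2R\}$ and are $\Theta$-Lipschitz on $\{|z|\le R\}$. By Cauchy's estimates on unit balls, their Lipschitz constants are at most $C\sup|\bar G|$. So the first bound in \eqref{eq:dudley} gives $\PP(\mathcal A^c)\le\Theta^{-1/2}$.

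\emph{Step 3: a lower bound on the sphere $|z|=R$.}
Set
\[
n_1=2d+1,\qquad n_2=1+(n_1+2)(d+8),\qquad n_3=2d(n_2+1)+1,\qquad\theta=\frac{c_1}{2n_3}.
\]
Split each direction of differentiation as $v=\Pi_mv+(v-\Pi_mv)$. At a point of $\cR_m$, the derivative of $W$ along the first part is $\mathcal F_m$-measurable. The derivative along the second part is independent of $\mathcal F_m$, by \eqref{eq:indep}. So $\bar G_m(z)$ is Gaussian conditionally on $\mathcal F_m$. Constants belong to $\cR_m$, so centering does not affect distances to $\cR_m$. By \eqref{eq:deriv} and Lemma~\ref{l:dist}, for $|z|=R$ and a unit vector $w\in E_\CC$, the conditional standard deviation of $\re\ip w{\bar G_m(z)}$ is at least
\begin{equation}\label{eq:sd}
\sigma\big(\Theta^{-1}\beta^{d+8}-e^{-m}\big).
\end{equation}

Consider first real $z$. Then $\bar G_m(z)$ lies in $E$, where its density is at most $C\Theta^k$ by \eqref{eq:sd}. The real sphere has a $\Theta^{-n_1-1}$-net with at most $C(R\Theta^{n_1+1})^{k-1}$ points. The probability that $|\bar G_m|\le3\Theta^{-n_1}$ somewhere on this net is at most
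\[
C(R\Theta^{n_1+1})^{k-1}\Theta^{k(1-n_1)}=CR^{k-1}\Theta^{2k-1-n_1}\le\Theta^{-1}.
\]
Every $z$ with $|z|=R$ and $|\im z|\le\Theta^{-n_1-2}$ is within $2\Theta^{-n_1-1}$ of the net. Outside the above event, and on $\mathcal A$, we get $|\bar G_m(z)|\ge\Theta^{-n_1}$ for all such $z$.

On the rest of the complex sphere, $\beta\ge\Theta^{-n_1-2}$. As $\theta n_2\le1/2$, the quantity \eqref{eq:sd} is at least $c\Theta^{-n_2}$. So the density of $\bar G_m(z)$ in $E_\CC\simeq\R^{2k}$ is at most $C\Theta^{2kn_2}$. This part of the sphere contains a $\Theta^{-n_3-1}$-net of itself with at most $C(R\Theta^{n_3+1})^{2k-1}$ points. The probability that $|\bar G_m|\le2\Theta^{-n_3}$ somewhere on it is at most
\[
C(R\Theta^{n_3+1})^{2k-1}\Theta^{2k(n_2-n_3)}=CR^{2k-1}\Theta^{2k(n_2+1)-1-n_3}\le\Theta^{-1}.
\]
Outside these two events, and on $\mathcal A$, we have $|\bar G_m|\ge\Theta^{-n_3}=e^{-c_1m/2}$ on the whole sphere. By \eqref{eq:close}, with probability at least $1-e^{-cm}$,
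\begin{equation}\label{eq:sphere}
\min_{|z|=R}|\bar G^*(z)|\ge e^{-m},\qquad\max_{|z|\le2R}|\bar G^*(z)|\le e^m .
\end{equation}

\emph{Step 4: counting.}
Now $\Lambda$ is fixed, and $|\log\rho(z)|\le Cm$ for $|z|\le2R$. Under \eqref{eq:sphere}, the entire map $G^*=G(\psi^*,\psi^*,\cdot)$ satisfies $|G^*|\ge e^{-Cm}$ on $\{|z|=R\}$ and $|G^*|\le e^{Cm}$ on $\{|z|\le2R\}$. By Cauchy's estimates on complex lines through $0$, its Taylor polynomial $Q_n$ of degree $n$ satisfies $|G^*-Q_n|\le2^{-n}e^{Cm}$ on $\{|z|\le R\}$. For some $n\le Cm$, we thus have $|G^*-Q_n|<|G^*|$ on the sphere.

By Rouch\'e's theorem for holomorphic maps \cite{Chirka}, $G^*$ and $Q_n$ have the same finite number of zeros in the ball, counted with multiplicity. By B\'ezout's theorem, $Q_n$ has at most $n^k$ isolated zeros, counted with multiplicity. Since $R>\diam\Omega$, the critical points in the statement correspond to zeros of $G^*$ in this ball.
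\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:smooth}]
Each point of $\Omega$ is a vertex or lies in the relative interior of one of finitely many faces of positive dimension. So (ii) follows from Proposition~\ref{p:param}, Lemma~\ref{l:kkt} and Proposition~\ref{p:count} with $S=T$.

For (i), take a countable family of closed balls of $T$ whose interiors form a base. Every local maximizer maximizes $W$ on one of them. Apply Proposition~\ref{p:count} to each ball and each face, let $m\to\infty$, and use Lemma~\ref{l:kkt}.

The upper bound in (iii) follows from (ii). For the lower bound, let $L=\log(1/l)$ and $m=\lfloor c_2L/\log L\rfloor$, with $c_2$ small. Choose a cube $x_0+[0,b]^d\subset\Omega$ and the grid $x_i=x_0+bi/m$, $i\in\{0,\dots,m\}^d$. For real weights $w_i$, the sum $\sum_iw_ie^{\ip{x_i-x_0}y}$ is a polynomial in the variables $e^{by_j/m}$, of degree at most $m$ in each. When $y$ runs over a cube inside $D$, these variables run over uniformly bounded intervals of length at least $c/m$. Expanding in the Legendre polynomials of these intervals gives, for $m\ge2$,
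\begin{equation}\label{eq:coef}
\max_i|w_i|\le m^{Cm}\Big\|\sum_iw_ie^{\ip{x_i}\cdot}\Big\|.
\end{equation}

Consider the measures $\sum_iw_i\delta_{x_i}$ with $w_0=1$ and all other weights in $[0,1]\cap\sqrt l\,\mathbb Z$. There are at least $l^{-m^d/2}$ of them. Suppose that two of them satisfy $\|\Phi(\mu)-\Phi(\mu')\|\le l$. Write $e^{\Phi(\mu)}=\kappa M_\mu$ and $e^{\Phi(\mu')}=\kappa'M_{\mu'}$, where $\kappa\ge cm^{-d}$. Then $\|\kappa M_\mu-\kappa'M_{\mu'}\|\le Cl$, and \eqref{eq:coef} gives $|\kappa w_i-\kappa'w_i'|\le m^{Cm}l$ for all $i$. The index $i=0$ bounds $|\kappa-\kappa'|$. Hence $\max_i|w_i-w_i'|\le m^{Cm}l$, which is less than $\sqrt l$ if $c_2$ is small. So $\mu=\mu'$.

The images of these measures are therefore at mutual $d_W$-distance at least $\sqrt{2(F(0)-F(1))}$. Sudakov's minoration gives
\[
\E\max_TW\ge c\sqrt{m^dL}.
\]
Let $T^{(n)}\subset T$ be the image of the probabilities with at most $n$ atoms. The map $\Phi$ is $C$-Lipschitz with respect to the $\ell^1$ distance between the weights plus the largest displacement of an atom. Hence $\log\cN(T^{(n)},r)\le Cn\log(e/r)$ for $r\le1$. Since $d_W\le C\min(1,(\|\psi-\psi'\|/l)^{a/2})$, Dudley's bound gives
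\[
\E\max_{T^{(n)}}W\le C\sqrt{nL}.
\]
Take $n=\lfloor c_3m^d\rfloor$ with $c_3$ small. The gap between the two expectations tends to infinity. Both maxima have variance at most $F(0)$, by Gaussian concentration. Thus $\PP(N_l\le n)\to0$.
\end{proof}

\section{Proofs for Section~\ref{s:rough}}

We absorb $l$ into $F$. Partitioning the domain of $\nu$ decomposes $W$ into independent processes of the same type. Their canonical distances are at most $d_W$, so they have continuous versions on all the index sets used below. A component whose mixing measure has bounded support has a smooth covariance. Its composition with a smooth map of finitely many variables then has $C^1$ paths.

\begin{proof}[Proof of Theorem~\ref{t:rough}(i)]
\emph{Step 1: adding an atom.}
Fix a number $n$ of atoms and a face of $\Omega$ for each atom. Consider the measures $\mu_s=\sum_{i=1}^nw_i\delta_{x_i}$, where $w_1=1$, the other weights are positive, and the $x_i$ are distinct points in the relative interiors of their faces. The parameter $s$ ranges over an open subset of a Euclidean space, possibly of dimension zero. Up to normalization, countably many such families exhaust the finitely supported measures.

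If $x_0\in\Omega$ is not an atom of $\mu_s$, the map $(s,t)\mapsto[\log M_{\mu_s+t\delta_{x_0}}]$ is well defined and smooth near $(s,0)$. Its differential there sends $(\dot w,\dot x,\dot t)$, where $\dot w_1=0$, to
\[
\Big[M_{\mu_s}^{-1}\Big(\dot t\,e^{\ip{x_0}\cdot}+\sum_{i=1}^n\big(\dot w_i+w_i\ip{\dot x_i}\cdot\big)e^{\ip{x_i}\cdot}\Big)\Big].
\]
This vanishes only if the inner expression is a constant multiple of $M_{\mu_s}$. Distinct exponentials are linearly independent over the polynomials. The term $i=1$ thus forces the constant to be zero, and then $(\dot w,\dot x,\dot t)=0$. So the differential is injective.

The parameter set therefore has a countable base consisting of the interiors of closed balls $B$ on which one point $x_0$ is admissible and $\Psi_0(s)=\Phi(\mu_s)$ is bi-Lipschitz. Fix such a ball. There is a smooth field $(\xi(s),\kappa(s))$, with $\kappa>0$, which the differential maps to a unit vector $v(s)$ orthogonal to the range of $D\Psi_0(s)$. For small $t\ge0$, let
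\[
\Psi_t(s)=\Phi\big(\mu_{s+t\xi(s)}+t\kappa(s)\delta_{x_0}\big)\in T,\qquad s\in B.
\]
From now on $t\to0$ along the reciprocals of the integers. Define
\[
\mathcal A_B=\Big\{\max_BW\circ\Psi_t\le\max_BW\circ\Psi_0\ \text{ for all small }t\Big\}.
\]
If $\Phi(\mu_s)$ is a local maximizer of $W$ on $T$, then $\mathcal A_B$ occurs for every sufficiently small $B$ containing $s$. It suffices to show that $\PP(\mathcal A_B)=0$.

\emph{Step 2: comparison with two parallel copies.}
Uniformly on $B$ we have $\Psi_t=\Psi_0+tv+O(t^2)$, and $\Psi_t-\Psi_0$ is $O(t)$-Lipschitz. For $\zeta=\Psi_0(s)-\Psi_0(s')$, orthogonality gives $\ip{\zeta}{v(s)}_H=O(|s-s'|^2)=O(\|\zeta\|^2)$. It follows that
\begin{equation}\label{eq:product}
\|\Psi_t(s)-\Psi_t(s')\|=(1+O(t))\|\zeta\|,\qquad
\|\Psi_t(s)-\Psi_0(s')\|=(1+O(t))\sqrt{\|\zeta\|^2+t^2}.
\end{equation}
The constant function $\one$ is a unit vector of $H$ orthogonal to $T$. So \eqref{eq:product} says that replacing $\Psi_t$ by $\Psi_0+t\one$ changes all distances within $\Psi_0(B)\cup\Psi_t(B)$ by a factor $1+O(t)$.

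Write $W=\sum_{j\ge1}W_j$, where the $W_j$ are independent with mixing measures $\nu|_{[j-1,j)}$. Fix $J$, let $\mathcal G_J=\sigma(W_1,\dots,W_J)$, and put $V=\sum_{j>J}W_j$. Until Step 4 we work conditionally on $\mathcal G_J$. Then $f=(W-V)\circ\Psi_0$ is a fixed continuous function, and $|(W-V)\circ\Psi_t-f|\le bt$ for a fixed finite $b$. Set
\[
M=\max_B(f+V\circ\Psi_0),\quad
\Delta_t=\max_B(f+V\circ\Psi_t)-M,\quad
\tilde\Delta_t=\max_B\big(f+V(\Psi_0+t\one)\big)-M.
\]
On $\mathcal A_B$ we have $\Delta_t\le bt$ for all small $t$.

Apply \eqref{eq:SF} in both directions on two copies of $B$, with mean $f$ on the first copy and $f-\lambda$ on the second. By \eqref{eq:product}, with a constant that may depend on $B$,
\[
\sup_{\lambda\in\R}\big|\E(\Delta_t-\lambda)_+-\E(\tilde\Delta_t-\lambda)_+\big|\le Ct .
\]
For $A>0$, the function $(x-bt)_+-(x-(b+A)t)_+$ lies between $At\,1_{\{x>(b+A)t\}}$ and $At\,1_{\{x>bt\}}$. Hence
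\begin{equation}\label{eq:transfer}
\PP(\Delta_t>bt)\ge\PP\big(\tilde\Delta_t>(b+A)t\big)-2C/A .
\end{equation}

\emph{Step 3: $\tilde\Delta_t$ is symmetric and much larger than $t$.}
The reflection of $H$ in the hyperplane $\{\ip\cdot\one_H=t/2\}$ exchanges $\Psi_0(s)$ and $\Psi_0(s)+t\one$, and it preserves the law of $V$. So $\tilde\Delta_t$ has a symmetric law.

Next take $J'>J$ and split $V=V'+V''$, with $V'=\sum_{J<j\le J'}W_j$. Let $Y(s)=\partial_\one V'(\Psi_0(s))$. By \eqref{eq:indep} applied to $V'$, the process $Y$ is independent of $(V'\circ\Psi_0,V'')$. Its variance is constant, equal to $\tau^2=2\int_{[J,J')}u\,d\nu(u)$. Put
\[
X_t=f+V'\circ\Psi_0+V''(\Psi_0+t\one).
\]
Almost surely, $f+V(\Psi_0+t\one)=X_t+tY+o(t)$ uniformly on $B$. Both this function and $X_t$ converge uniformly to $X_0$, which has a unique maximizer $s^*$ by Lemma~\ref{l:near}. Their maximizers thus converge to $s^*$. Evaluating each function at a maximizer of the other gives
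\[
\tilde\Delta_t=\big(\max_BX_t-M\big)+tY(s^*)+o(t)\qquad\text{a.s.}
\]
Given $(V'\circ\Psi_0,V'')$, the first term and $s^*$ are fixed, and $Y(s^*)$ is centered Gaussian with variance $\tau^2$. For every $A'>0$, it follows that
\[
\limsup_{t\to0}\PP(|\tilde\Delta_t|\le A't)\le(A'+1)/\tau .
\]
Since $\int u\,d\nu=\infty$, we have $\tau\to\infty$ as $J'\to\infty$. By symmetry, $\PP(\tilde\Delta_t>A't)\to1/2$.

\emph{Step 4: zero--one law.}
Letting $t\to0$ and then $A\to\infty$ in \eqref{eq:transfer}, we obtain $\liminf_t\PP(\Delta_t>bt\mid\mathcal G_J)\ge1/2$. By Fatou's lemma, $\PP(\mathcal A_B\mid\mathcal G_J)\le1/2$ a.s., for every $J$. By L\'evy's theorem, these conditional probabilities converge a.s.\ to the indicator of $\mathcal A_B$. Hence $\PP(\mathcal A_B)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rough}(ii)]
Let $\psi^*=\psi_{P^*}$, and let $\Leb$ be Lebesgue measure on $\Omega$.

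\emph{Step 1: the cost of a diffuse component.}
For small $t>0$, define $I_t:T\to T$ by
\[
I_t\psi=\Phi(\mu_\psi+t\,\Leb)=\psi+\big[\log(1+tM_\Leb e^{-\psi})\big].
\]
The last term is $Ct$-Lipschitz in $\psi\in T$. So $\|\psi-\psi'\|\le(1+Ct)\|I_t\psi-I_t\psi'\|$, and \eqref{eq:SF} with $f=0$ gives
\[
\E\Big(\max_TW-\max_{I_tT}W\Big)\le Ct .
\]
The difference of the maxima is nonnegative. It is therefore at most $\eta=t\log(1/t)$ with probability tending to one as $t\to0$.

\emph{Step 2: near-maximizers are close to $\psi^*$.}
Fix $1<p<1/\gamma$ and put $r=t^p$. Let $V$ be the component of $W$ with mixing measure $\nu|_{(L,\infty)}$, where $L=\delta r^{-2}$ and $\delta>0$ is a small constant. For small $t$,
\[
\int\min(1,u/L)\,d\nu(u)\le C\big(F(0)-F(L^{-1/2})\big)\le CL^{-\gamma}.
\]
Hence $\nu((L,\infty))\le CL^{-\gamma}$ and $\int_{[0,L]}u\,d\nu(u)\le CL^{1-\gamma}$. If $\|\psi-\psi'\|\ge r$, then
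\[
d_V(\psi,\psi')^2\ge2\big(F(0)-F(r)\big)-2r^2\int_{[0,L]}u\,d\nu(u)\ge(c-C\delta^{1-\gamma})\,r^{2\gamma}.
\]
Fix $\delta$ so that the last coefficient is positive. We also have $d_V\le\min(d_W,Cr^\gamma)$. Dudley's bound and Proposition~\ref{p:param} then give $\E\max_TV\le Cr^\gamma\log^{(d+1)/2}(1/r)$.

Apply Lemma~\ref{l:near} to $V$, conditionally on $f=W-V$. The probability that some $\psi\in T$ has both $W(\psi)\ge W(\psi^*)-\eta$ and $\|\psi-\psi^*\|\ge r$ is at most
\[
C\eta\,r^{-\gamma}\log^{(d+1)/2}(1/r)\le Ct^{1-p\gamma}\log^{(d+3)/2}(1/t),
\]
which tends to zero. Since $p>1$, Step 1 now gives
\begin{equation}\label{eq:tangent}
\dist_H(\psi^*,I_tT)/t\to0\quad\text{in probability.}
\end{equation}

\emph{Step 3: polynomials.}
Choose a deterministic sequence $t\to0$ along which \eqref{eq:tangent} holds a.s., and fix an outcome where it holds. Suppose that a nonzero real polynomial $Q$ vanishes on $\supp P^*=\supp\mu_{\psi^*}$. Let $\varphi\ge0$ be a nonzero smooth function supported in the interior of $D$. Integration by parts gives
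\[
\mathcal L(\psi):=\int_De^{\psi(y)}\,Q(-\nabla)^2\varphi(y)\,dy
=\int_\Omega Q(x)^2\Big(\int_De^{\ip xy}\varphi(y)\,dy\Big)d\mu_\psi(x).
\]
The first expression shows that $\mathcal L$ is Lipschitz on $T$. The second shows that $\mathcal L(\psi^*)=0$. For $\psi\in I_tT$ we have $\mu_\psi\ge ct\,\Leb$, so $\mathcal L(\psi)\ge c_Qt$ with $c_Q>0$. Thus $\dist_H(\psi^*,I_tT)/t$ stays bounded away from zero, a contradiction.
\end{proof}

\end{document}
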